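\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Gap}{Gap}
\allowdisplaybreaks

\title{A Zero--One Law for Stochastic Gradient Descent-Ascent on
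Monotone Semialgebraic Games with Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent-ascent has been proposed for computing Distributionally Robust Nash Equilibria (DRNE), with the claim that its iterates converge almost surely. We study when this is true for monotone, possibly set-valued, variational inequalities on compact convex subsets of $\R^d$ with bounded noise. For stepsizes that are square-summable but not summable, the iterates are almost surely asymptotic to a rigid rotation about a solution. Our main result is a dichotomy for semialgebraic problems and the stepsize $1/(\sqrt{t+1}\log(t+2))$. If the underlying flow has no circular orbit, the iterates converge with probability one and approach the solution set at a polynomial rate in mean square. If it has such an orbit and the noise does not die out in the rotating directions, they converge with probability zero, although every solution is Lyapunov stable. The dichotomy can fail without semialgebraicity, and it can fail for each stepsize $(t+1)^{-a}$ with $1/2<a\le1$. As an application, the mini-batch method almost surely fails to converge on every single-player problem with nonconstant affine scenario costs, simplex ambiguity and an interior optimum.
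\end{abstract}

\section{INTRODUCTION}

In many noncooperative games the costs depend on random data. When the law of the data is known, the players face the Stochastic Nash Equilibrium problem
\begin{equation}\tag{SNE}
\min_{x_i\in K_i}\ \E[f_i(x_i,x_{-i},\xi_i)],\qquad i=1,\dots,n,
\end{equation}
in which $K_i$ is compact and convex and $f_i$ is convex, but perhaps nonsmooth, in $x_i$. When player $i$ has only scenarios $\xi_{i1},\dots,\xi_{im}$ and a compact convex set $P_i$ of plausible probability vectors, hedging against the worst of them gives
\begin{equation}\label{DRNE}\tag{DRNE}
\min_{x_i\in K_i}\ \max_{p_i\in P_i}\ \sum_{j=1}^m p_{ij}f_i(x_i,x_{-i},\xi_{ij}),\qquad i=1,\dots,n.
\end{equation}

Alizadeh, Farsi and Jalilzadeh \cite{AFJ} write \eqref{DRNE} as a variational inequality (VI) in $z=(x,p)$. They solve it by projected mini-batch gradient descent-ascent (GDA-DRNE) with the stepsize
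\begin{equation}\label{step}
\gamma_t=\frac1{\sqrt{t+1}\,\log(t+2)}.
\end{equation}
Their Theorem 7 asserts that the iterates converge almost surely to a solution. The proof deduces this from convergence of the distance to each solution. That step is invalid, since a point moving around a circle keeps a constant distance from the center. It leaves a question about the most basic stochastic method for monotone problems: \emph{on which problems do the iterates converge, and with what probability?}

\medskip\noindent{\bf Contributions.} We consider a monotone VI on a compact convex subset of $\R^d$, bounded noise, and stepsizes with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Neither smoothness nor uniqueness of the solution is assumed.
\begin{enumerate}
\item The iterates are almost surely asymptotic to a rigid rotation whose generator depends only on the problem. They converge almost surely for all starting points and all such stepsizes if and only if the flow of the VI has no circular orbit (Theorem~\ref{thm:limit}).
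\item For semialgebraic problems and the stepsize \eqref{step}, we prove a dichotomy from every starting point. Without a circular orbit, the last iterate approaches the solution set at a polynomial rate in mean square (Theorem~\ref{thm:rate}). With one, convergence has probability zero if the noise persists in the rotating directions (Theorem~\ref{thm:main}). For power-law stepsizes, or without semialgebraicity, the probability can lie strictly between zero and one (Proposition~\ref{prop:sharp}).
\item We verify these conditions for GDA-DRNE with its own mini-batch noise. This gives classes on which the convergence claim of \cite{AFJ} holds, and a class of linear problems on which it fails with probability one (Corollary~\ref{cor:drne}).
\end{enumerate}

The dichotomy rests on two arguments. First, the mean and second moments of a block of iterates describe an ellipsoid on which the operator is nearly a rotation. A \L ojasiewicz inequality in these moments then gives polynomial estimates, although no strict Lyapunov function is available. Second, convexity and the mean-zero property of the noise make the remaining drift, including the effect of projections, negligible beside the remaining noise near a limit. So the drift cannot steer the iterates onto the axis of rotation.

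Section~\ref{sec:vi} recalls the VI, and Section~\ref{sec:pre} gives the assumptions. Section~\ref{sec:method} states the results and Section~\ref{sec:ex} applies them.

\subsection{Related Works}

Averages of stochastic iterates solve monotone VIs \cite{JNT,BH}. Almost sure convergence of the iterates themselves is known under sufficient conditions such as demipositivity \cite{Bruck,BH}, weak sharpness \cite{KS} and quasi-strict monotonicity \cite{YL}. It can also be restored by changing the method, through regularization \cite{YNS} or two stepsize scales \cite{HIMM}. Recent last-iterate rates for modified methods appear in \cite{KA,ZLS}, and bilinear counterexamples are well known \cite{HIMM}. We keep the method unchanged and look for the exact condition.

In continuous time, Dafermos and Slemrod \cite{DS} showed that contraction semigroups act by isometries on their limit sets. Holding and Lestas \cite{HL} showed that the limiting solutions of constrained smooth saddle dynamics solve linear equations. Lemma~\ref{lem:core} is a version of this classical picture, and Theorem~\ref{thm:limit} transfers it to the stochastic iteration by an almost-orbit estimate of the kind surveyed in \cite{PS}. Our main claims of novelty are Theorems~\ref{thm:rate} and~\ref{thm:main}.

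Almost sure nonconvergence of stochastic approximation is known at linearly unstable points \cite{Pem}, repulsive traps \cite{Tar}, unstable sets of min-max dynamics \cite{HMC} and nonsmooth strict saddles \cite{BHS}. We take from this literature the idea of comparing drift with the standard deviation of the remaining noise. Those results need the drift to point away from the trap, at least weakly or in some directions. In a monotone VI the flow never moves away from any solution. The solutions may also form a continuum that meets kinks and boundaries.

\medskip\noindent{\bf Distributionally Robust Nash Equilibrium (DRNE).} Existence in continuous games is studied in \cite{LXYZ}. Algorithms for Wasserstein models appear in \cite{PRG,WPG}, and \cite{PRG} observes that the resulting VI can be nonmonotone. The finite-scenario model and the algorithm considered here are those of \cite{AFJ}.

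\section{Variational Inequality Reformulation of DRNE}\label{sec:vi}

Let each $f_i(\cdot,\xi_{ij})$ be continuous on the whole space and convex in $x_i$. Following \cite{AFJ}, put $Z=\prod_iK_i\times\prod_iP_i\subset\R^d$ and $F=(F_1,F_2)$, where
\[
F_1(x,p)=\prod_{i=1}^n\sum_{j=1}^mp_{ij}\,\partial_{x_i}f_i(x,\xi_{ij}),\qquad
F_2(x,p)=\big[-f_i(x,\xi_{ij})\big]_{i,j}.
\]
Let $N_Z$ be the normal cone and $\cT=F+N_Z$. The solution set is $S=\{z\in Z:0\in\cT(z)\}$. Its points are the pairs $(x,p)$ for which each $(x_i,p_i)$ is a saddle point of player $i$'s problem.

The operator $F$ is monotone when $n=1$. It is also monotone when $f_i(x,\xi)=h_i(x)+c_i(x_i,\xi)$, the $h_i$ form a monotone game and the $c_i$ are convex in $x_i$. Indeed, the terms $h_i$ in $F_2$ cancel against differences of probability vectors, and what remains is a monotone game operator plus saddle operators.

Contrary to a statement in \cite{AFJ}, monotonicity of the scenario games does not imply monotonicity of $F$. Take $f_1=x_1^2/2+\xi x_2$ with $\xi=\pm1$ and $f_2=x_2^2/2$, and put $q=p_{11}-p_{12}$. Increments satisfy $\ip{\Delta F}{\Delta z}=\|\Delta x\|^2-\Delta q\,\Delta x_2$, which can be negative. We therefore assume that $F$ is monotone, and we make no claim about the nonmonotone case.

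\medskip\noindent{\bf Gap Function.} For $z\in Z$ and $u\in\R^d$ define
\[
G(z,u)=\sup_{y\in Z}\ \sup_{v\in F(y)}\ip{v-u}{z-y}\ \ge0 .
\]
Then $\Gap(z)=G(z,0)$ is the gap used in \cite{AFJ}. The function $G(z,u)+\ip uz$ is a supremum of affine functions of $(z,u)$, hence convex. It is the Fitzpatrick function of $F$ \cite{Fitz}.

\section{Preliminaries}\label{sec:pre}

{\bf Notations.} Norms are Euclidean, or Frobenius for matrices. We write $\mathcal P_Z$ for projection onto $Z$ and $\ri$ for relative interior. We set $\tau_t=\sum_{k<t}\gamma_k$ and $\Gamma_t=\sum_{k\ge t}\gamma_k^2$. The letter $C$ denotes constants that do not depend on the iteration index.

From here on $F$ may be any operator satisfying the next assumption. The operator of Section~\ref{sec:vi} satisfies it whenever it is monotone.

\begin{assumption}\label{as:F}
$Z\subset\R^d$ is nonempty, compact and convex. The map $F:Z\rightrightarrows\R^d$ is monotone, and it has nonempty convex values and compact graph.
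\end{assumption}

For any $z\in\R^d$, Kakutani's theorem applied to $(y,v)\mapsto\{\mathcal P_Z(z-v)\}\times F(y)$ gives a point $y$ with $z\in y+\cT(y)$. Hence $\cT$ is maximal monotone. It follows that $G(z,u)=0$ if and only if $u\in\cT(z)$. The function $G$ is continuous because the graph of $F$ is compact.

We study the iteration
\begin{equation}\label{iter}
z^{t+1}=\mathcal P_Z(z^t-\gamma_tg^t),\qquad g^t=v^t+w^t+e^t,\qquad v^t\in F(z^t),\qquad z^0\in Z.
\end{equation}

\begin{assumption}\label{as:noise}
The stepsizes are positive and deterministic, with $\sum\gamma_t=\infty$ and $\Gamma_0<\infty$. For a filtration $(\cF_t)$, the vectors $z^t,v^t$ are $\cF_t$-measurable and $w^t,e^t$ are $\cF_{t+1}$-measurable. For a constant $M$,
\[
\E[w^t\mid\cF_t]=0,\qquad\|w^t\|\le M,\qquad\|e^t\|\le M\gamma_t .
\]
\end{assumption}

We write $\Sigma_t=\E[w^t(w^t)^\top\mid\cF_t]$ for the noise covariance.

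\begin{assumption}\label{as:sa}
The graph of $F$ is semialgebraic, that is, a finite union of sets defined by finitely many polynomial equations and inequalities.
\end{assumption}

This holds in \eqref{DRNE} when the sets $K_i,P_i$ and the scenario costs are semialgebraic. Examples are polytopes, $\chi^2$ balls, and costs built from polynomials, maxima and Euclidean norms.

\begin{definition}[Circular orbit]
A \emph{circular orbit} is a curve $z(s)=z_0+a\cos\omega s+b\sin\omega s$ in $Z$ with $-z'(s)\in\cT(z(s))$ for all $s$, where $\omega>0$, $a\perp b$ and $\|a\|=\|b\|>0$. We let $Q$ be the orthogonal projection onto the sum of the planes $\operatorname{span}\{a,b\}$ of all circular orbits.
\end{definition}

\section{The Method}\label{sec:method}

\begin{center}
\fbox{\parbox{0.93\linewidth}{
{\bf GDA-DRNE} \cite{AFJ}. Fix $1\le b_1,b_2<m$ and $(x^0,p^0)\in Z$. At step $t$, select subgradients $s_{ij}\in\partial_{x_i}f_i(x^t,\xi_{ij})$. Then draw uniform subsets $B_1,B_2\subset\{1,\dots,m\}$ of sizes $b_1,b_2$, and set for each $i$
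\[
x_i^{t+1}=\mathcal P_{K_i}\Big(x_i^t-\gamma_t\frac m{b_1}\sum_{j\in B_1}p^t_{ij}s_{ij}\Big),\qquad
p_i^{t+1}=\mathcal P_{P_i}\Big(p_i^t+\gamma_t\frac m{b_2}\big[\one_{j\in B_2}f_i(x^t,\xi_{ij})\big]_j\Big).
\]}}
\end{center}

This is \eqref{iter} with $e^t=0$, and its noise is bounded. The term $e^t$ lets us also cover stochastic extragradient with equal stepsizes and independent bounded noise when $F$ is Lipschitz. In that case $e^t=F(z^{t+1/2})-F(z^t)=O(\gamma_t)$, so the three theorems below apply to it as well.

\subsection{Convergence Analysis}

All proofs are in Appendix~\ref{app}.

\begin{theorem}[Limit behavior]\label{thm:limit}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold. There are a point $c\in S$ and a skew-symmetric matrix $A$, both depending only on $F$, and a random point $Y\in Z$, such that almost surely
\[
z^t-c-e^{-\tau_tA}(Y-c)\to0\qquad\text{and}\qquad\dist(z^t,S)\to\dist(Y,S).
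\]
Almost surely, $z^t$ converges if and only if $Y\in S$. Moreover:
\begin{itemize}
\item[(i)] If there is no circular orbit, then $z^t$ converges almost surely to a solution.
\item[(ii)] If $z^0$ is a fixed point of $Z$ lying on a circular orbit, and $\Gamma_0$ is below a threshold depending only on $F$, $M$ and $z^0$, then $z^t$ fails to converge with positive probability.
\end{itemize}
\end{theorem}

For semialgebraic problems, the absence of a circular orbit already forces a rate for the last iterate.

\begin{theorem}[Convergence rate]\label{thm:rate}
Let Assumptions~\ref{as:F}--\ref{as:sa} hold with the stepsize \eqref{step}. If there is no circular orbit, then for some $\beta>0$ depending only on $F$,
\[
\E\,\dist(z^T,S)^2=O(T^{-\beta}),\qquad\E\,\Gap(z^T)=O(T^{-\beta/2}).
\]
\end{theorem}

The main theorem says that one circular orbit, however small and however far from $z^0$, prevents convergence when the noise persists in the rotating directions.

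\begin{theorem}[Zero--one law]\label{thm:main}
Let Assumptions~\ref{as:F}--\ref{as:sa} hold with the stepsize \eqref{step}, and let $\cE$ be the event that $z^t$ converges.
\begin{itemize}
\item[(i)] If there is no circular orbit, then $\Prob(\cE)=1$. Suppose also that, for some $\sigma>0$, we have $u^\top\Sigma_tu\ge\sigma^2\|u\|^2$ for all $t$ and all $u$ parallel to the affine hull of $S$. Then the limit lies in $\ri S$ almost surely.
\item[(ii)] If there is a circular orbit, then $\liminf_t\tr(Q\Sigma_t)=0$ almost surely on $\cE$. In particular, if $\liminf_t\tr(Q\Sigma_t)>0$ almost surely, then
\[
\Prob(\cE)=0\qquad\text{and}\qquad\lim_t\dist(z^t,S)>0\quad\text{almost surely}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
When $\Sigma_t\succeq\sigma^2I$, the probability of convergence in Theorem~\ref{thm:main} is thus $0$ or $1$, and $F$ alone decides which. Part (ii) needs much less than this, since variance in one rotating direction suffices. That matters for mini-batch noise, which is often singular.
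\end{remark}

\section{Examples}\label{sec:ex}

We first apply the theorems to \eqref{DRNE}.

\begin{corollary}\label{cor:drne}
Run GDA-DRNE with the stepsize \eqref{step}, from any starting point, on a problem whose operator $F$ is monotone.
\begin{itemize}
\item[(i)] Suppose that the monotonicity inequality for $F$ is strict whenever the two points have different $x$-components. Then $(x^t,p^t)$ converges almost surely to a solution.
\item[(ii)] The same holds if $n=1$ and the worst-case distribution is unique at each optimal $x$.
\item[(iii)] Let $n=1$, let $P_1$ be the simplex, and let $K_1$ be semialgebraic. Suppose that $f_1(x,\xi_{1j})=\ip{a_j}x+r_j$ with every $a_j\ne0$, and that some optimal $x$ is interior to $K_1$. Then, almost surely, $x^t$ does not converge and $\lim_t\dist(z^t,S)>0$.
\end{itemize}
\end{corollary}

Part (i) covers the costs $h_i(x)+c_i(x_i,\xi)$ of Section~\ref{sec:vi} when the $c_i$ are strictly convex, even if the worst-case distributions are not unique. Deterministic analogues for saddle dynamics are known \cite{CGC}. The problems in part (iii) satisfy every assumption of \cite{AFJ}, so they refute its Theorem 7. The smallest is $\min_{|x|\le1}\max\{x,-x\}$.

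The next result shows that the zero--one law depends both on semialgebraicity and on the stepsize. What is special about \eqref{step} is that the remaining variance $\Gamma_t\sim1/\log t$ decays more slowly than every power of $t$.

\begin{proposition}\label{prop:sharp}
In each case below there is a VI in $\R^3$, with i.i.d.\ noise of positive definite covariance, that satisfies Assumptions~\ref{as:F} and~\ref{as:noise} and has $0<\Prob(z^t\text{ converges})<1$ from every starting point.
\begin{itemize}
\item[(i)] The stepsize is $(t+1)^{-a}$ for any given $a\in(1/2,1]$, and $F$ is semialgebraic.
\item[(ii)] The stepsize is \eqref{step}, and $F$ is continuous but not semialgebraic.
\end{itemize}
\end{proposition}

\appendix
\section{}\label{app}

We use three standard facts.
\begin{itemize}
\item[(F1)] For each $z\in Z$ there is a unique Lipschitz curve $s\mapsto\Phi_s(z)$, $s\ge0$, that starts at $z$ and solves $-\dot z\in\cT(z)$ almost everywhere. Its right derivative exists everywhere and is minus the least-norm element of $\cT(\Phi_s(z))$. The maps $\Phi_s:Z\to Z$ form a nonexpansive semigroup \cite[Theorem 3.1]{Brezis}.
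\item[(F2)] A nonexpansive map of a compact metric space onto itself is an isometry \cite[Section 1.6]{BBI}.
\item[(F3)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection \cite{vdD}. Let $\varphi,\psi\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $\psi=0$ wherever $\varphi=0$. Then $\psi\le C\varphi^\alpha$ for some $\alpha\in(0,1]$. This is the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}.
\end{itemize}

\begin{lemma}[The attractor]\label{lem:core}
The set $\Omega=\bigcap_{s\ge0}\Phi_s(Z)$ is nonempty, compact and convex, and $\sup_{z\in Z}\dist(\Phi_s(z),\Omega)\to0$. It contains every trajectory that is defined for all $s\in\R$. There are $c\in S\cap\ri\Omega$ and a skew-symmetric $A$ with range in $L=\operatorname{span}(\Omega-c)$ such that
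\[
\Phi_s(y)=c+e^{-sA}(y-c),\qquad A(y-c)\in\cT(y)\qquad(y\in\Omega).
\]
Moreover $\Phi_s(\Omega)=\Omega$, $S=\Omega\cap(c+\ker A)$, and $Q$ is the projection onto $\range A$. In particular, $A=0$ if and only if there is no circular orbit.
\end{lemma}

\begin{proof}
The compact sets $\Phi_s(Z)$ decrease with $s$. This gives nonemptiness, uniform attraction and $\Phi_s(\Omega)=\Omega$. A trajectory defined on $\R$ lies in every $\Phi_s(Z)$. By (F2), $\Phi_s$ is an isometry of $\Omega$.

Let $y,y'\in\Omega$ and $\theta\in[0,1]$. The point $\Phi_s(\theta y+(1-\theta)y')$ is within $(1-\theta)\|y-y'\|$ of $\Phi_s(y)$ and within $\theta\|y-y'\|$ of $\Phi_s(y')$. These two points are at distance $\|y-y'\|$, so it equals $\theta\Phi_s(y)+(1-\theta)\Phi_s(y')$. As $\Phi_s$ maps $\Omega$ onto itself, every segment with endpoints in $\Omega$ lies in every $\Phi_s(Z)$. Thus $\Omega$ is convex and $\Phi_s$ is affine on it.

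These affine isometries fix the centroid $c\in\ri\Omega$. Their linear parts form a continuous semigroup of orthogonal maps of $L$, which has the form $e^{-sA}$ with $A$ skew-symmetric. Extend $A$ by zero on $L^\perp$. Differentiating at $s=0$ gives $A(y-c)\in\cT(y)$. Solutions are the rest points of the flow, which gives the formula for $S$.

The velocities of a circular orbit span its plane and lie in $\range A$. Conversely, $\range A$ is an orthogonal sum of planes on which $e^{-sA}$ is a nontrivial rotation. Small circles about $c$ in these planes lie in $\Omega$ and are circular orbits.
\end{proof}

In the proofs of the three theorems we translate so that $c=0$. We also scale $z$, $g$ and $F$ by a common factor so that $\operatorname{diam}Z\le1$. Let $\Pi$ be the orthogonal projection onto $L$, and let $\Pi^\perp=I-\Pi$.

\begin{lemma}[One step]\label{lem:step}
Define $u^t$ by $z^{t+1}=z^t-\gamma_t(u^t+w^t)$. There is a constant $C_0$ such that
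\begin{equation}\label{key}
\|u^t\|\le C_0,\qquad\ip{u^t-v^t}{z^t-y}\ge-C_0\gamma_t\quad(y\in Z).
\end{equation}
Put $U_t=e^{\tau_tA}$, $y^t=U_tz^t$ and $\mu^t=\gamma_tU_tw^t$, and define $d^t$ by $y^{t+1}=y^t-d^t-\mu^t$. Then, for all $y\in\Omega$,
\begin{align}
\ip{d^t}{y^t-y}&\ge-C\gamma_t^2,\label{inward}\\
2\ip{d^t}{y^t-y}&\le\|y^t-y\|^2-\|y^{t+1}-y\|^2-2\ip{\mu^t}{y^t-y}+C\gamma_t^2.\label{energy}
\end{align}
\end{lemma}

\begin{proof}
The vector $\nu^t=z^t-\gamma_tg^t-z^{t+1}$ lies in $N_Z(z^{t+1})$. Both $\|\nu^t\|$ and $\|z^{t+1}-z^t\|$ are at most $\gamma_t\|g^t\|\le C\gamma_t$. Hence $\ip{\nu^t}{z^t-y}\ge-C\gamma_t^2$ for $y\in Z$. Since $u^t=v^t+e^t+\nu^t/\gamma_t$, this proves \eqref{key}.

Expanding $e^{\gamma_tA}$ gives $d^t=\gamma_tU_t(u^t-Az^t)+O(\gamma_t^2)$. For $y\in\Omega$, the point $y'=U_t^{-1}y$ lies in $\Omega$, and $Ay'\in\cT(y')$. Skew-symmetry, monotonicity and \eqref{key} give
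\[
\ip{u^t-Az^t}{z^t-y'}=\ip{u^t-Ay'}{z^t-y'}\ge-C_0\gamma_t,
\]
which proves \eqref{inward}. For \eqref{energy}, expand $\|y^{t+1}-y\|^2$ and use $\|y^{t+1}-y^t\|\le C\gamma_t$.
\end{proof}

Together, \eqref{inward} and \eqref{energy} give, for each $\cF_t$-measurable $y\in\Omega$,
\begin{equation}\label{fejer}
\E\big[\|y^{t+1}-y\|^2\mid\cF_t\big]\le\|y^t-y\|^2+C\gamma_t^2 .
\end{equation}

\noindent{\bf Proof of Theorem~\ref{thm:limit}.}
Fix $k$, and put $\phi(s)=\Phi_{s-\tau_k}(z^k)$ and $\phi_t=\phi(\tau_t)$ for $t\ge k$. The speed of $\phi$ is bounded, by (F1). By monotonicity and \eqref{key}, $\ip{u^t+\phi'(s)}{z^t-\phi(s)}\ge-C_0\gamma_t$ for almost every $s$. Integrating over $[\tau_t,\tau_{t+1}]$ gives
\[
\ip{\gamma_tu^t+\phi_{t+1}-\phi_t}{z^t-\phi_t}\ge-C\gamma_t^2 .
\]
Therefore $\|z^{t+1}-\phi_{t+1}\|^2\le\|z^t-\phi_t\|^2-2\gamma_t\ip{w^t}{z^t-\phi_t}+C\gamma_t^2$, and so
\begin{equation}\label{shadow}
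\E\big[\|z^t-\Phi_{\tau_t-\tau_k}(z^k)\|^2\mid\cF_k\big]\le C\Gamma_k\qquad(t\ge k).
\end{equation}
When $\Gamma_0\le1$, this constant depends only on $F$ and $M$. Letting $t\to\infty$ and then $k\to\infty$ shows that $\dist(y^t,\Omega)=\dist(z^t,\Omega)$ tends to $0$ in $L^2$. Thus $y^t$ almost surely has a cluster point $Y\in\Omega$.

By \eqref{fejer}, $\|y^t-y\|^2+C\Gamma_t$ is a nonnegative supermartingale for each $y\in\Omega$. Using a countable dense subset, we see that almost surely $\|y^t-y\|$ converges for all $y\in\Omega$ at once. Taking $y=Y$ gives $y^t\to Y$. This proves the first limit. The second follows because $U_t$ fixes $S$ pointwise.

If $Y\in S$, then $z^t\to Y$. Conversely, suppose that $z^t$ converges. Since $\gamma_t\to0$, the curve $e^{-sA}Y$ has a limit as $s\to\infty$. A trigonometric polynomial with a limit is constant, so $Y\in S$.

In case (i), $A=0$ and $\Omega=S$. In case (ii), \eqref{shadow} gives $\E\|Y-z^0\|^2\le C\Gamma_0$. Hence $\Prob(Y\in S)\le C\Gamma_0/\dist(z^0,S)^2<1$ for small $\Gamma_0$. \hfill$\square$

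\medskip
The next lemma shows that the iterates approach the subspace $L$ polynomially fast on average. Its first step is the transportation formula of \cite{BSS}, which we apply to linearly tilted weights.

\begin{lemma}[Block estimate]\label{lem:block}
Under Assumptions~\ref{as:F}--\ref{as:sa}, there is $\alpha\in(0,1]$, depending only on $F$, with the following property. For a nonempty finite interval $I$ of indices, put $H=\sum_{t\in I}\gamma_t$, $\theta_t=\gamma_t/H$ and $\bar z=\sum_{t\in I}\theta_tz^t$. Then, with $C$ independent of $I$,
\[
\E\Big[\dist(\bar z,S)+\sum_{t\in I}\theta_t\|\Pi^\perp z^t\|^2\Big]\le CH^{-\alpha}.
\]
\end{lemma}

\begin{proof}
All sums run over $I$. Define
\begin{gather*}
\bar u=\sum\theta_tu^t,\qquad V=\sum\theta_t(z^t-\bar z)(z^t-\bar z)^\top,\qquad W=\sum\theta_tu^t(z^t-\bar z)^\top,\\
\varepsilon=\|\bar u\|+\|W+W^\top\|+\sum\theta_t\gamma_t .
\end{gather*}

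\emph{Step 1: an ellipsoid nearly lies in the graph.} By \eqref{key} and monotonicity, $G(z^t,u^t)\le C_0\gamma_t$ and
\[
\kappa_{st}:=\ip{u^t-u^s}{z^t-z^s}+C_0(\gamma_s+\gamma_t)\ge0 .
\]
For $\|q\|\le1$, the numbers $\pi_t=\theta_t(1+\ip q{z^t-\bar z})$ sum to one and lie in $[0,2\theta_t]$. The $\pi$-averages of $z^t$ and $u^t$ are $\bar z+Vq\in Z$ and $\bar u+Wq$. Convexity of $G(z,u)+\ip uz$ gives
\begin{align*}
G(\bar z+Vq,\bar u+Wq)&\le\sum_t\pi_t\big(C_0\gamma_t+\ip{u^t}{z^t}\big)-\ip{\bar u+Wq}{\bar z+Vq}
=\tfrac12\sum_{s,t}\pi_s\pi_t\kappa_{st}\\
&\le2\sum_{s,t}\theta_s\theta_t\kappa_{st}=4\Big(\tr W+C_0\sum_t\theta_t\gamma_t\Big).
\end{align*}
Since $G$ is $1$-Lipschitz in $u$, we get $G(\bar z+Vq,Wq)\le C\varepsilon$.

\emph{Step 2: $\E\varepsilon\le C/H$.} Write $\Delta^t=z^{t+1}-z^t$. Then $\gamma_tu^t=-\Delta^t-\gamma_tw^t$, and
\[
\gamma_t\big(u^tz^{t\top}+z^tu^{t\top}\big)=z^tz^{t\top}-z^{t+1}(z^{t+1})^\top+\Delta^t\Delta^{t\top}-\gamma_t\big(w^tz^{t\top}+z^tw^{t\top}\big).
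\]
Sum both identities over $I$. The telescoping terms are bounded. The terms $\Delta^t\Delta^{t\top}$ contribute at most $C\Gamma_0$, and the martingale sums have $L^2$ norm at most $C\sqrt{\Gamma_0}$. The claim follows from $W=\sum\theta_tu^tz^{t\top}-\bar u\bar z^\top$ and $\sum\theta_t\gamma_t\le\Gamma_0/H$.

\emph{Step 3: an exact ellipsoid lies in $\Omega$.} Let $\mathcal X$ be the set of triples $(a,V,W)$ such that $V$ is symmetric positive semidefinite, $a+Vq\in Z$ for all $\|q\|\le1$, and $\|W\|\le1$. This set is compact and semialgebraic. On it define the continuous semialgebraic functions
\[
\varphi=\|W+W^\top\|+\max_{\|q\|\le1}G(a+Vq,Wq),\qquad\psi=\dist(a,S)+\tr(\Pi^\perp V).
\]
Suppose that $\varphi=0$. Then $W$ is skew-symmetric, and $Wq\in\cT(a+Vq)$ for $\|q\|\le1$. Taking $q=0$ gives $a\in S$. Monotonicity then gives $\ip{Wq}{Vq}\ge0$ for all $q$. So the symmetric matrix $VW-WV$ is positive semidefinite. Its trace is zero, and hence $VW=WV$.

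Let $V^+$ be the pseudoinverse. The matrix $B=WV^+$ is skew-symmetric and commutes with $V$. For $q\in\range V$ with $\|q\|\le1$, the curve $z(s)=a+Ve^{-sB}q$ satisfies
\[
-z'(s)=We^{-sB}q\in\cT(z(s))\qquad(s\in\R).
\]
It therefore lies in $\Omega$. Hence $\range V\subset L$ and $\psi=0$. By (F3), $\psi\le C\varphi^\alpha$ on $\mathcal X$.

\emph{Step 4.} We may assume $C_0\ge1$. For the moments of the block, $(\bar z,V/C_0,W/C_0)$ belongs to $\mathcal X$, and $\varphi\le C\varepsilon$ there by Step 1. Thus $\dist(\bar z,S)+\tr(\Pi^\perp V)\le C\varepsilon^\alpha$. Finally,
\[
\sum\theta_t\|\Pi^\perp z^t\|^2=\|\Pi^\perp\bar z\|^2+\tr(\Pi^\perp V)\le\dist(\bar z,S)+\tr(\Pi^\perp V).
\]
Step 2 and Jensen's inequality finish the proof.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:rate}.}
Here $A=0$, $y^t=z^t$ and $\Omega=S$. The set $S$ contains a ball of $L$ about $0$, of some radius $r>0$. Optimizing \eqref{inward} over this ball gives $r\|\Pi d^t\|\le\ip{d^t}{z^t}+C\gamma_t^2$. By \eqref{energy} with $y=0$, it follows that $\sum_t\E\|\Pi d^t\|<\infty$.

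For large $T$, take $\lfloor T^{1/8}\rfloor$ consecutive blocks of $\lfloor T^{5/8}\rfloor$ indices, with the last block ending at $T-1$. On their union $\sum\gamma_t^2\le CT^{-1/4}$, and each block has $H\ge T^{1/9}$. Some block $I$ satisfies $\sum_{t\in I}\E\|\Pi d^t\|\le CT^{-1/8}$. Consequently $\E\|\Pi(z^t-z^s)\|\le CT^{-1/8}$ for $s,t\in I$. Since $S\subset L$,
\[
\dist(z^t,S)\le\|\Pi^\perp z^t\|+\|\Pi(z^t-\bar z)\|+\dist(\bar z,S).
\]
Average over $I$ and apply Lemma~\ref{lem:block}. This gives an index $t\in I$ with
\[
\E\,\dist(z^t,S)^2\le\E\,\dist(z^t,S)\le C\big(H^{-\alpha/2}+T^{-1/8}\big)\le CT^{-\alpha/18}.
\]
Applying \eqref{fejer} from $t$ to $T$ with $y=\mathcal P_S(z^t)$ adds at most $CT^{-1/4}$. So $\beta=\alpha/18$ works. The bound on the gap follows because $\Gap$ is Lipschitz and vanishes on $S$. \hfill$\square$

\medskip
To treat limits on the relative boundary of $S$, we need a direction that is both an inner normal and strictly inward.

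\begin{lemma}\label{lem:h}
Under Assumptions~\ref{as:F} and~\ref{as:sa}, there is a Borel map $h:S\to\operatorname{span}S$ such that, for all $y,y'\in S$,
\[
y+h(y)\in\ri S\subset\ri\Omega,\qquad\ip{h(y)}{y'-y}\ge0 .
\]
\end{lemma}

\begin{proof}
Work in $\operatorname{span}S$, which we may assume is not $\{0\}$. The cone $\cK$ generated by $S-y$ has nonempty interior. Let $\cK^*=\{h:\ip h\cdot\ge0\text{ on }\cK\}$. If $\cK^*$ missed the interior of $\cK$, separation would give a unit vector $u$ with $\ip u\cdot\ge0$ on $\cK$ and $\ip u\cdot\le0$ on $\cK^*$. Then $u\in\cK^*$, so $\|u\|^2\le0$, a contradiction. Hence some $h\in\cK^*$ is interior to $\cK$, and a positive multiple of it satisfies $y+h\in\ri S$.

The set $S$ is semialgebraic, so (F3) gives a Borel selection. Finally, $\ri S\subset\ri\Omega$ because $S=\Omega\cap\ker A$ and the subspace $\ker A$ meets $\ri\Omega$.
\end{proof}

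\noindent{\bf Proof of Theorem~\ref{thm:main}.}
By Theorem~\ref{thm:limit} we may take $\cE=\{Y\in S\}$. Put $h=h(Y)$ on $\cE$ and $h=0$ elsewhere. Then $\|h\|\le1$ and $Ah=0$. On $\cE$, let $\rho\in(0,1]$ be the largest radius at most $1$ for which $\Omega$ contains the ball of $L$ of that radius about $Y+h$. Define
\[
D_T=\sum_{t\ge T}\|\Pi d^t\|,\qquad\Xi_T=\sum_{t\ge T}\mu^t,\qquad R_T=\sum_{t\ge T}\ip{\mu^t}{y^t-Y},\qquad\zeta_T=\Xi_T/\sqrt{\Gamma_T}.
\]
The series $\Xi_T$ and $R_T$ converge almost surely by martingale convergence, and
\begin{equation}\label{tail}
\sum_{t\ge T}d^t=y^T-Y-\Xi_T .
\end{equation}
We have $\E[\zeta_T\mid\cF_T]=0$, and Burkholder's inequality gives $\E\|\zeta_T\|^4\le C$. Also
\[
R_T=\sum_{t\ge T}\ip{\mu^t}{y^t-y^T}+\ip{\Xi_T}{y^T-Y}.
\]
Since $y^t\to Y$ in $L^2$, this shows that $\E|R_T|=o(\sqrt{\Gamma_T})$.

\medskip\emph{Step 1: a pathwise bound on the drift.} Work on $\cE$. Optimizing \eqref{inward} over the ball about $Y+h$ gives
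\[
\rho\|\Pi d^t\|\le\ip{d^t}{y^t-Y}-\ip{d^t}h+C\gamma_t^2 .
\]
Sum from $t$ to infinity, using \eqref{energy} with $y=Y$ and \eqref{tail}. Both hold pathwise, so the randomness of $Y$ and $h$ causes no difficulty. Since $\ip h{y^t}=\ip h{z^t}$, we obtain
\[
\rho D_t\le\tfrac12\|y^t-Y\|^2+\ip h{\Xi_t}-\ip h{z^t-Y}+|R_t|+C\Gamma_t .
\]
In particular $D_t$ is finite, so it decreases to zero. By \eqref{tail} and $\Pi^\perp y^t=\Pi^\perp z^t$,
\[
\|y^t-Y\|^2\le\|\Pi^\perp z^t\|^2+2D_t^2+2\|\Xi_t\|^2 .
\]
After an almost surely finite random time we have $D_t\le\rho/2$, and then
\begin{equation}\label{drift}
\tfrac\rho2D_t\le\ip h{\Xi_t}-\ip h{z^t-Y}+\|\Pi^\perp z^t\|^2+\|\Xi_t\|^2+|R_t|+C\Gamma_t .
\end{equation}

\emph{Step 2: averaging.} Let $I=\{\lceil T/2\rceil,\dots,T-1\}$. For the stepsize \eqref{step}, $\Gamma_T\sim1/\log T$, while $\sum_{t\in I}\gamma_t^2=O(1/\log^2T)$ and $H$ is of order $\sqrt T/\log T$. Hence
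\begin{equation}\label{scales}
\sum_{t\in I}\gamma_t^2=o(\Gamma_T),\qquad H^{-\alpha}=o(\sqrt{\Gamma_T}).
\end{equation}
Average \eqref{drift} over $I$ with the weights $\theta_t$. On the left, $D_t\ge D_T$. On the right, Lemma~\ref{lem:h} gives $-\ip h{\bar z-Y}\le\dist(\bar z,S)$. By \eqref{scales}, $\E\|\Xi_t-\Xi_T\|=o(\sqrt{\Gamma_T})$ uniformly in $t\in I$. Lemma~\ref{lem:block} and \eqref{scales} now give variables $\epsilon_T\to0$ in probability such that
\begin{equation}\label{onesided}
0\le\one_\cE\,\frac{\rho D_T}{2\sqrt{\Gamma_T}}\le\ip h{\zeta_T}+\epsilon_T .
\end{equation}
Here $\epsilon_T$ also absorbs the event that the random time in Step 1 exceeds $T/2$, whose probability tends to zero.

\medskip\emph{Step 3: the drift is negligible.} Let $h_T=\E[h\mid\cF_T]$. Then $h_T\to h$ in $L^2$, so
\[
\E\ip h{\zeta_T}=\E\ip{h-h_T}{\zeta_T}\to0 .
\]
By \eqref{onesided}, the negative part of $\ip h{\zeta_T}$ tends to zero in probability. The fourth-moment bound makes this convergence hold in $L^1$. As the mean tends to zero, the positive part tends to zero in $L^1$ too. Using the fourth-moment bound and \eqref{onesided} once more, we get
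\begin{equation}\label{neg}
\E\ip h{\zeta_T}^2\to0,\qquad\one_\cE\,D_T/\sqrt{\Gamma_T}\to0\ \text{ in probability}.
\end{equation}

\emph{Step 4: the rotating part of the noise vanishes on $\cE$.} Let $\eta_T=Qy^T/\sqrt{\Gamma_T}$, which is $\cF_T$-measurable. On $\cE$ we have $QY=0$. So \eqref{tail} and \eqref{neg} give $\one_\cE(Q\zeta_T-\eta_T)\to0$ in probability. For $k>1$ put $\eta_T^k=\eta_T\one_{\|\eta_T\|\le k}$, and write
\[
\E\big[\one_\cE\|Q\zeta_T\|^2\big]=\E\big[(\one_\cE-\Prob(\cE\mid\cF_T))\ip{Q\zeta_T}{\eta_T^k}\big]+\E\big[\one_\cE\ip{Q\zeta_T}{Q\zeta_T-\eta_T^k}\big].
\]
The first term tends to zero, because $\Prob(\cE\mid\cF_T)\to\one_\cE$ in $L^2$. The part of the second term on $\{\|\eta_T\|\le k\}$ tends to zero by uniform integrability. The rest is at most $C\,\Prob(\cE,\|\eta_T\|>k)^{1/2}$. Its upper limit is at most $C\sup_T\Prob(\|\zeta_T\|>k-1)^{1/2}\le C/(k-1)^2$. Letting $k\to\infty$ gives
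\begin{equation}\label{Qzero}
\E\big[\one_\cE\|Q\zeta_T\|^2\big]\to0 .
\end{equation}

\emph{Step 5: passing to covariances.} Let $X$ be either of the bounded random matrices $h^\top$ and $\one_\cE Q$. By \eqref{neg} and \eqref{Qzero}, $\E\|X\zeta_T\|^2\to0$. Put $X_T=\E[X\mid\cF_T]$, so that $X_T\to X$ in $L^4$. By orthogonality of martingale increments,
\[
\E\sum_{t\ge T}\frac{\gamma_t^2}{\Gamma_T}\tr\big(X_TU_t\Sigma_tU_t^\top X_T^\top\big)=\E\|X_T\zeta_T\|^2\to0 .
\]
The matrices $\Sigma_t$ are bounded and the weights $\gamma_t^2/\Gamma_T$ sum to one. We may therefore replace $X_T$ by $X$ on the left. Fatou's lemma then gives
\[
\liminf_t\tr\big(XU_t\Sigma_tU_t^\top X^\top\big)=0\quad\text{almost surely}.
\]
Take $X=\one_\cE Q$. Since $Q$ commutes with $U_t$, we get $\liminf_t\tr(Q\Sigma_t)=0$ almost surely on $\cE$. With Theorem~\ref{thm:limit}, this proves (ii). Take $X=h^\top$. We get $\liminf_th^\top\Sigma_th=0$. Under the noise condition in (i), this forces $h=0$, so $Y\in\ri S$. The rest of (i) is Theorem~\ref{thm:limit}(i). \hfill$\square$

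\medskip\noindent{\bf Proof of Corollary~\ref{cor:drne}.}
We return to the original coordinates. First, a trajectory in $\Omega$ whose $x$-component is constant is a rest point. Along such a trajectory $p'=f-\nu$, where $f=-F_2$ is a constant vector and $\nu$ is normal to $\prod_iP_i$ at $p$. The curve is differentiable and feasible in both time directions, so $\ip\nu{p'}=0$. Thus $\ip fp$ is bounded and has the constant derivative $\|p'\|^2$, which must be zero.

(i) For $y,y'\in\Omega$ we have $\ip{A(y-y')}{y-y'}=0$. Both $F$ and $N_Z$ are monotone, so the corresponding inequality for $F$ is an equality. Hence $x$ is constant on $\Omega$, and there is no circular orbit. Apply Theorem~\ref{thm:limit}(i).

(ii) Write $c=(x^\circ,p^\circ)$, and let $y=(x,p)\in\Omega$. Split $A(y-c)=v+\nu$ and $0=v^\circ+\nu^\circ$ into their parts in $F$ and $N_Z$. Then
\[
0=\ip{v-v^\circ}{y-c}+\ip\nu{y-c}+\ip{\nu^\circ_x}{x^\circ-x}+\ip{\nu^\circ_p}{p^\circ-p},
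\]
and all four terms are nonnegative. The vector $\nu_p^\circ$ lists the scenario costs at $x^\circ$. So $p$ is a worst-case distribution at $x^\circ$, and $p=p^\circ$. A circular orbit would now be a nonconstant periodic subgradient trajectory of the convex function $\sum_jp_j^\circ f_1(\cdot,\xi_{1j})$ on $K_1$. This is impossible, since the function decreases at rate $\|x'\|^2$ along it.

(iii) Write $f_j(x)=\ip{a_j}x+r_j$. The interior optimum $x^*$ minimizes $\max_jf_j$ on the whole space, with some value $f^*$. A solvable linear program has a strictly complementary primal-dual solution \cite{GT}. Thus there are a global minimizer $\hat x$ and a probability vector $p^\circ$ with
\[
\sum_jp_j^\circ a_j=0,\qquad J:=\{j:p_j^\circ>0\}=\{j:f_j(\hat x)=f^*\}.
\]
For small $\delta>0$, the point $x^\circ=(1-\delta)x^*+\delta\hat x$ is interior to $K_1$, is optimal, and has active set $J$.

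Let $\mathcal H$ be the space of vectors supported on $J$ whose entries sum to zero. Define $\mathsf Aq=\sum_jq_ja_j$ on $\mathcal H$. Its range is $\mathcal W=\operatorname{span}\{a_j:j\in J\}\ne\{0\}$, because $\sum_jp_j^\circ a_j=0$. The map $B(x,q)=(\mathsf Aq,-\mathsf A^*x)$ is skew-symmetric, where $\mathsf A^*$ is the adjoint with values in $\mathcal H$.

For small $x$ and small $q\in\mathcal H$, the vector $[f_j(x^\circ+x)]_j-\mathsf A^*x$ is constant on $J$ and smaller outside $J$. It is therefore normal to the simplex at $p^\circ+q$. This says that $B(x,q)\in\cT(x^\circ+x,p^\circ+q)$. Hence small orbits of $e^{-sB}$ about $(x^\circ,p^\circ)$ are trajectories defined on $\R$, and they lie in $\Omega$. Their velocities show that $\range A\supset\range B\supset\mathcal W\times\{0\}$. In particular, a circular orbit exists.

It follows that $\tr(Q\Sigma_t)\ge\chi(p^t)$, where $\chi(p)$ is the total variance of $\frac m{b_1}\sum_{j\in B_1}p_j\mathcal P_{\mathcal W}(a_j)$. The function $\chi$ is continuous. Let $(x,p)\in S$. Saddle points are interchangeable, so $(x^\circ,p)\in S$. Thus $p$ is supported on $J$ and $\sum_jp_ja_j=0$. The vectors $p_ja_j$ lie in $\mathcal W$, sum to zero and are not all zero, so they are not all equal. Since $1\le b_1<m$, this gives $\chi(p)>0$.

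On $\cE$ we therefore have $\liminf_t\tr(Q\Sigma_t)>0$, and Theorem~\ref{thm:main}(ii) gives $\Prob(\cE)=0$. If $x^t$ converged, the $x$-component of the trigonometric polynomial $c+e^{-sA}(Y-c)$ would be constant. By the first paragraph this would give $Y\in S$. So $x^t$ almost surely does not converge. \hfill$\square$

\medskip\noindent{\bf Proof of Proposition~\ref{prop:sharp}.}
In case (i), let $\lambda(r)=r^\ell$ for an integer $\ell\ge4/(2a-1)$, and let $r_t=t^{-(2a-1)/4}$. In case (ii), let $\lambda(r)=\exp(-r^{-4})$ with $\lambda(0)=0$, and let $r_t=(\log t)^{-1/4}$. In both cases $r_t$ decreases to zero, and
\begin{equation}\label{sums}
\sum_{t\ge3}\gamma_t\lambda(r_t)<\infty,\qquad\sum_{t\ge3}\gamma_t^2/r_t^2<\infty .
\end{equation}
Let $Z$ be the unit ball of $\R^3$. Put $\cK=\{z:(z_1^2+z_2^2)^{1/2}\le z_3\}$ and $Jz=(-z_2,z_1,0)$, and define
\[
F(z)=Jz+\lambda(\dist(z,\cK))\,(z-\mathcal P_\cK(z)).
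\]
The second term is the gradient of a nondecreasing convex function of $\dist(z,\cK)$, so $F$ is monotone. Also $\|F\|\le2$ on $Z$. Let $e^t=0$, and let the $w^t$ be independent and uniform on the ball of radius $3$.

The flow rotates $\cK\cap Z$ about the third axis. Outside $\cK$ it strictly decreases the distance to the solution $0$, because $\ip{F(z)}z>0$ there. Hence $\Omega=\cK\cap Z$. From any $z\in Z$, one step can approach every point of $Z$ within distance $\gamma_t$ of $z$. So the law of $z^k$ has support $Z$ once $\tau_k\ge2$.

Take $k$ large. With positive probability $z^k$ is close to the point $(1/4,0,1/2)$, which lies on a circular orbit. Then \eqref{shadow} shows, as in Theorem~\ref{thm:limit}(ii), that convergence fails with positive probability.

With positive probability we also have $\|z^k-z^*\|\le1/100$, where $z^*=(0,0,-1/2)$. Condition on this event. Set
\[
\Lambda_k=1,\qquad\Lambda_{t+1}=\Lambda_t\big(1-\gamma_t\lambda(\|z^t\|)\big),\qquad q^t=z^t/\Lambda_t .
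\]
Let $\vartheta$ be the first $t\ge k$ with $\|q^t-z^*\|>1/4$. For $k\le t<\vartheta$ we have $z^t\in-\cK$ and $\|z^t\|\le\frac34\Lambda_t$. Thus $\mathcal P_\cK(z^t)=0$. The projection onto $Z$ is inactive, since $\gamma_t\le1/20$ for large $k$. Therefore
\[
q^{t+1}=q^t-\gamma_t\frac{\Lambda_t}{\Lambda_{t+1}}J(q^t-z^*)-\frac{\gamma_t}{\Lambda_{t+1}}w^t .
\]
For such $t$, let $s\in[k,t]$ be the last index with $\Lambda_s>r_s$. It exists because $r_k<1$. For $s<i\le t$ we have $\|z^i\|\le r_i$. So for large $k$, \eqref{sums} gives
\[
\Lambda_{t+1}\ge r_s(1-\gamma_s)\prod_{s<i\le t}\big(1-\gamma_i\lambda(r_i)\big)\ge r_t/2 .
\]
The factor $\Lambda_{t+1}$ is $\cF_t$-measurable, and $J$ is skew-symmetric. Hence, for all $t\ge k$ and large $k$,
\[
\E\|q^{t\wedge\vartheta}-z^*\|^2\le10^{-4}+\sum_{i\ge k}\big(\gamma_i^2+36\gamma_i^2/r_i^2\big)\le\tfrac1{32}.
\]
So $\vartheta=\infty$ with conditional probability at least $1/2$. On that event $\|z^t\|=\dist(z^t,\Omega)$, which tends to zero by the proof of Theorem~\ref{thm:limit}. Thus convergence also has positive probability. \hfill$\square$

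\end{document}
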